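# THE EXPECTED CONVERGENCE RATE OF PRECONDITIONED DOUGLAS-RACHFORD SPLITTING FOR DENOISING PROBLEMS WITH GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the noise in the data affects the preconditioned Douglas-Rachford method PDRQ of Bredies and Sun. The setting is quadratic denoising in a fixed finite dimension, penalized by a sum of Euclidean norms such as the isotropic total variation. For Gaussian noise, every constant step-size and every feasible preconditioner, we prove that the expected primal-dual gap of the last iterate is $o(k^{-2})$. The expected number of iterations to reach a gap $\varepsilon$ is polylogarithmic in $1/\varepsilon$. For total-variation denoising on square grids of side at least four, this number has a tail of order $1/k$, up to logarithmic factors, on a range which is polynomial in $1/\varepsilon$. In particular, its variance grows polynomially. No exponent larger than 2 for the expected gap is valid on all grids. The constants depend on the grid. The main tool is that the quadratic growth constant of the dual problem has negative moments of every order below one.

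**Key words.** Douglas-Rachford splitting, feasible preconditioners, total variation, error bounds, smoothed analysis.

**AMS subject classifications.** 65K10, 90C25, 90C31, 68Q87.

## 1. Introduction.

Preconditioned Douglas-Rachford methods replace the linear solve in the classical iteration by a few steps of a symmetric inner solver. Bredies and Sun [5] proved that convergence is retained for every step-size, provided that the preconditioner dominates the operator to be inverted. They call such preconditioners *feasible*. Their model application has the form

$$\min_{u\in X}\ \tfrac12\|u-f\|^2+\alpha\sum_{x\in\Omega}|K_xu|. \tag{1.1}$$

Here $X$ is a finite-dimensional Hilbert space, $\Omega$ has $N$ elements, the maps $K_x:X\to\mathbf R^{n_x}$ are linear, and $|\cdot|$ is the Euclidean norm. If $K=(K_x)_x$ is the discrete gradient, (1.1) is the ROF model [13]. Color total variation and overlapping group penalties are further instances.

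In [5, Section 5], Gaussian noise is added to an image, and the iteration is stopped when the primal-dual gap falls below a tolerance. With a constant step-size, the method PDRQ turns out to compete with FISTA [3]. In such an experiment, the gap and the stopping index are random variables. We ask how they are distributed, and whether the noise improves the order of convergence.

For constant step-sizes, the standard global estimates for primal-dual methods are of order $1/k$ and concern averaged iterates [7]. The order $1/k^2$ is obtained by modifying the algorithm [3, 6, 7]. Local linear convergence holds under non-degeneracy conditions, see Liang, Fadili and Peyré [11] and Valkonen [17]. For semialgebraic problems, conditions of this kind are generic [8]. These results do not control expectations, since the local rate deteriorates near degenerate data.

Quantitative statements of this type belong to smoothed analysis [15]. The closest work known to us is that of Anagnostides and Sandholm [2], who bound an error-bound constant for matrix games with high probability. Amelunxen and Bürgisser [1] analyze a condition number of random conic programs. In both works the matrix is random. In (1.1), the operator is fixed, and the noise tilts the dual objective only in directions from the range of $K$. For the gradient, this range has about half the dimension of the dual space.

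Our contribution is to determine the critical exponents in this setting. Let $\mathcal G_k$ be the gap after $k$ steps and let $k_\varepsilon$ be the stopping index. For every fixed $K$, we show in Theorem 2.1 that

$$\mathbf E\,\mathcal G_k\le Ck^{-2-2^{-N-1}},\qquad \mathbf E\,k_\varepsilon\le C\log^{\kappa+1}(1/\varepsilon)$$

with some $\kappa=\kappa(K)$. For the ROF model on an $L\times L$ grid, $L\ge4$, and with $m=2^{L-2}$, we show in Theorem 4.1 that

$$\mathbf E\,\mathcal G_k\ge ck^{-2-1/(m-1)},\qquad \mathbf P(k_\varepsilon>k)\ge \frac ck\quad\text{for }1\le k\le c\,\varepsilon^{-(1-1/m)}.$$

Both results hold for every step-size, every feasible preconditioner and every initial guess that depends Lipschitz continuously on $f$. Thus the same exponents apply to one symmetric Gauss-Seidel sweep and to an exact solve. We make no claim about the growth of the constants with the dimension.

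The paper proceeds as follows. Section 2 states the upper bounds and reduces them to a property of the quadratic growth constant. This property is proved in Section 3. Section 4 establishes the lower bounds for total-variation denoising, and Section 5 lists some remaining questions.

## 2. The preconditioned iteration and its energy estimates.

**2.1. Setting and main result.** After dividing all variables by $\alpha$, we may assume $\alpha=1$. Put $Y=\prod_x\mathbf R^{n_x}$, and let $\mathcal P$ be the projection onto
$$\mathcal B=\{v\in Y:\ |v_x|\le1\text{ for all }x\}.$$
Write the preconditioner of PDRQ as $\sigma M$, where $\sigma$ is the step-size. The substitution $v^k=\bar v^k+\sigma Ku^k$ turns [5, Table 4.1] into

$$\begin{cases}u^{k+1}=u^k+M^{-1}(f-u^k-K^*v^k),\\ v^{k+1}=\mathcal P\big(v^k+\sigma K(2u^{k+1}-u^k)\big).\end{cases} \tag{2.1}$$

For $k\ge1$, our $v^k$ is the variable $v^k_{\rm test}$ at which the gap is evaluated in [5]. We write $w^k=(u^k,v^k)$ and assume

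$$\begin{cases}\sigma>0\text{ and }M=M^*\ge I+\sigma K^*K\text{ do not depend on }f,\\ w^0\text{ is a Lipschitz function of }f.\end{cases} \tag{2.2}$$

The inequality for $M$ is feasibility. It covers exact solves, any fixed number of symmetric Gauss-Seidel or SSOR sweeps, and $M=(1+1/\tau)I$ with $\tau\sigma\|K\|^2\le1$. The last choice is the constant-step method of [7]. The usual initial guesses $u^0=0$ and $u^0=f$, with $\bar v^0=0$, are admissible.

For $v\in\mathcal B$, the primal-dual gap equals

$$\mathcal G(u,v)=\tfrac12\|u-f+K^*v\|^2+\sum_x\big(|K_xu|-\langle K_xu,v_x\rangle\big). \tag{2.3}$$

Set $\mathcal G_k=\mathcal G(u^k,v^k)$ and $k_\varepsilon=\min\{k\ge1:\mathcal G_k\le\varepsilon\}$. All probabilities refer to

$$f=f_0+\varsigma\,\xi,\qquad f_0\in X,\quad \varsigma>0,\quad \xi\text{ standard Gaussian in }X. \tag{2.4}$$

Positive constants $c,C$ may change from line to line. They may depend on $K,\sigma,M,f_0,\varsigma$ and the initialization rule, but not on the realization $f$.

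THEOREM 2.1. *Assume* (2.2) *and* (2.4). *Then* (2.1) *converges linearly almost surely, and*
$$\mathbf E\,\mathcal G_k\le Ck^{-2-2^{-N-1}}\qquad\text{for all }k\ge1.$$
*Moreover, there is $\kappa=\kappa(K)$ such that for $0<\varepsilon\le e^{-2}$,*
$$\mathbf E\,k_\varepsilon^q\le C_q\begin{cases}\log^q(1/\varepsilon),&0<q<1,\\ \varepsilon^{1-q}\log^{\kappa+1}(1/\varepsilon),&q\ge1.\end{cases}$$
*In particular, $\mathbf P(k_\varepsilon>k)\le Ck^{-1}\log^{\kappa+1}(1/\varepsilon)$.*

The proof is completed at the end of Section 3.

**2.2. Deterministic estimates.** The dual problem is to minimize $\frac12\|f-K^*v\|^2$ over $\mathcal B$. Denote its solution set by $V_f$. For $v^*\in V_f$, the primal solution is $u^*=f-K^*v^*$. The dual excess at $v\in\mathcal B$ is

$$E_f(v)=\tfrac12\|K^*(v-v^*)\|^2+\langle Ku^*,v^*-v\rangle. \tag{2.5}$$

Both terms are non-negative, and $\mathcal G(u,v)\ge E_f(v)$ by duality. Define the *growth constant*
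$$\mu(f)=\max\{\mu\in[0,1]:\ E_f(v)\ge\mu\operatorname{dist}(v,V_f)^2\text{ for all }v\in\mathcal B\}.$$

We use a proximal point formulation, as in [5, 10]. Let
$$\mathcal M=\begin{pmatrix}M-I&-K^*\\-K&\sigma^{-1}I\end{pmatrix},\qquad \|w\|_*^2=\langle\mathcal Mw,w\rangle+\tfrac12\|u\|^2 .$$
Feasibility gives $\langle\mathcal Mw,w\rangle\ge\sigma^{-1}\|v-\sigma Ku\|^2$, so $\|\cdot\|_*$ is a norm. With $\delta^k=w^k-w^{k-1}$, the iteration reads

$$\mathcal M\delta^k=\begin{pmatrix}f-u^k-K^*v^k\\ Ku^k-\nu^k\end{pmatrix}, \tag{2.6}$$

where $\nu^k$ belongs to the normal cone of $\mathcal B$ at $v^k$.

LEMMA 2.2. *Let $w^k,\tilde w^k$ be any two runs of* (2.1) *with data $f,\tilde f$. Put $e^k=w^k-\tilde w^k$ and $\pi_k=\langle\nu^k-\tilde\nu^k,e_v^k\rangle\ge0$. Then*
$$\|e^{k+1}\|_*^2+c\big(\|e^{k+1}-e^k\|^2+\|e_u^{k+1}\|^2+\|K^*e_v^{k+1}\|^2+\pi_{k+1}\big)\le\|e^k\|_*^2+2\|f-\tilde f\|^2 .$$

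*Proof.* Subtract the two instances of (2.6) and test with $e^{k+1}$ to get
$$\langle\mathcal M(e^{k+1}-e^k),e^{k+1}\rangle=\langle f-\tilde f,e_u^{k+1}\rangle-\|e_u^{k+1}\|^2-\pi_{k+1}.$$
The three-point identity and Young's inequality yield
$$\|e^{k+1}\|_*^2+\|e^{k+1}-e^k\|_{\mathcal M}^2+\tfrac12\|e_u^k\|^2+\tfrac12\|e_u^{k+1}\|^2+2\pi_{k+1}\le\|e^k\|_*^2+\|f-\tilde f\|^2.$$
The second, third and fourth terms control $\|e^{k+1}-e^k\|^2$. By the first row of (2.6),
$$\|K^*e_v^{k+1}\|\le\|f-\tilde f\|+\|e_u^{k+1}\|+C\|e^{k+1}-e^k\|.$$
Adding a small multiple of the square of this inequality gives the claim. ∎

Let $\rho_k$ be the $\|\cdot\|_*$-distance from $w^k$ to $\{u^*\}\times V_f$.

LEMMA 2.3. *There is $C_0$ such that $W_k=E_f(v^k)+C_0\|\delta^k\|_*^2$, $k\ge1$, has the following properties.*

(i) *The sequence $\|\delta^k\|_*$ is non-increasing and $W_{k+1}+c\|\delta^{k+1}\|^2\le W_k$. Hence $\|w^{k+j}-w^k\|^2\le CjW_k$.*

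(ii) *For $k\ge0$, we have $\rho_{k+1}^2+cW_{k+1}\le\rho_k^2$. Hence $W_{k+j}\le C\rho_k^2/j$. Also, $\|u^k-u^*\|^2\le CW_k$ for $k\geq1$.*

(iii) *If $Ku^*=0$ and $z\in V_f$, then for all $\hat v\in\mathcal B$ and $j,k\ge1$,*
$$W_{k+j}\le C\|K^*(\hat v-z)\|^2+\frac Cj\big(W_k+\|v^k-\hat v\|^2\big).$$

*Proof.* (i) Write $\delta^{k+1}=(\delta_u,\delta_v)$. Lemma 2.2, applied to the run and its shift, gives
$$\|\delta^{k+1}\|_*^2+c\big(\|\delta_u\|^2+\|K^*\delta_v\|^2\big)\le\|\delta^k\|_*^2. \tag{2.7}$$
Since $v^k\in\mathcal B$, the projection step implies $\|\delta_v\|^2\le\sigma\langle2u^{k+1}-u^k,K^*\delta_v\rangle$. Moreover, $f-K^*v^k=2u^{k+1}-u^k+(M-2I)\delta_u$. Therefore
$$\begin{aligned}E_f(v^{k+1})-E_f(v^k)&=\tfrac12\|K^*\delta_v\|^2-\langle f-K^*v^k,K^*\delta_v\rangle\\&\le-\sigma^{-1}\|\delta_v\|^2+C\big(\|\delta_u\|^2+\|K^*\delta_v\|^2\big).\end{aligned}$$
Add a large multiple $C_0$ of (2.7). The last assertion of (i) follows by summation and the Cauchy-Schwarz inequality.

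(ii) Compare with the constant run at the saddle point nearest to $w^k$. For this run $\tilde\nu=Ku^*$, so $\pi_{k+1}\ge\langle Ku^*,v^*-v^{k+1}\rangle$. Lemma 2.2 and (2.5) give the first inequality, and the second follows from the monotonicity of $W_k$. The third follows from (2.5) and the first row of (2.6).

(iii) The pair $(u^*,\hat v)$ is a constant run for the datum $f+K^*(\hat v-z)$. Sum Lemma 2.2 over $j$ steps. Then use $E_f(v)=\frac12\|K^*(v-z)\|^2$, the monotonicity of $W_k$ and $\|u^k-u^*\|^2\le CW_k$. ∎

Hölder error bounds whose exponent is a power of $1/2$ go back to [18, 16]. We need a version that is uniform in $f$.

LEMMA 2.4. *For all $f\in X$ and $v\in\mathcal B$, we have $\operatorname{dist}(v,V_f)^2\le CE_f(v)^{2^{-N}}$.*

*Proof.* Let $v^*\in V_f$ be nearest to $v$, and suppose $h=v-v^*\ne0$. Put $\tau_0=\max_x|h_x|\le2$ and $\tau_{j+1}=\eta\tau_j^2$, where $\eta\le1/4$ is chosen below. One of the intervals $[\tau_{j+1},\tau_j)$, $0\le j<N$, contains none of the numbers $|h_x|$. Fix this $j$ and let $S=\{x:|h_x|\ge\tau_j\}$. By linear algebra, there is $h'\in\ker K^*$, supported in $S$, with
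$$\|h-h'\|\le C_1(\|K^*h\|+\tau_{j+1}),$$
where $C_1$ depends only on $K$. Choose $\eta\le1/(16C_1)$.

Suppose that $\|K^*h\|\le\tau_{j+1}$. Then $\|h-h'\|\le\tau_j^2/8$. On $S$, the parallelogram identity gives $|v_x^*+h_x/2|\le1-\tau_j^2/8$. Hence $v^*+h'/2\in V_f$. Its distance from $v$ is at most $\|h\|/2+\tau_j^2/16<\|h\|$, which is a contradiction. Thus $\|K^*h\|\ge\tau_N\ge c\|h\|^{2^N}$, and (2.5) finishes the proof. ∎

PROPOSITION 2.5. *With $\Lambda=1+\|f\|$ and $\beta=1/(2^{N+1}-2)$, we have for all $k\ge1$*
$$\rho_k\le C\Lambda\min\{k^{-\beta},e^{-c\mu(f)k}\},\qquad \mathcal G_k\le \frac{C\Lambda^2}{k}\min\{k^{-\beta},e^{-c\mu(f)k}\}.$$

*Proof.* We have $\rho_0\le C\Lambda$ and $\rho_k^2\le C(W_k+\operatorname{dist}(v^k,V_f)^2)$. Thus $W_k\ge c\mu(f)\rho_k^2$, and Lemma 2.3 (ii) gives the exponential bound. With Lemma 2.4 instead, the bounded sequence $y_k=\rho_k^2/\Lambda^2$ satisfies $y_{k+1}+cy_{k+1}^{2^N}\le y_k$. This recursion implies $y_k\le Ck^{-2\beta}$.

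By Lemma 2.3,
$$\|\delta^{3j}\|^2\le CW_{2j}/j\le C\rho_j^2/j^2.$$
The sum in (2.3) vanishes if $Ku^k$ is replaced by $\nu^k$. Hence (2.6) gives $\mathcal G_k\le C(\|\delta^k\|+\|\delta^k\|^2)$. For $k\ge3$, take $j=\lfloor k/3\rfloor$. For $k=1,2$, use $\|\delta^k\|\le C\rho_0$. ∎

## 3. Negative moments of the growth constant.

The following result concerns only the problem (1.1), and not the iteration.

THEOREM 3.1. *There are $C,\kappa$, depending only on $K$, such that*
$$\int_{\operatorname{rg}K^*}\mu(f)^{-p}e^{-\|f\|}\,df\le\frac C{(1-p)^\kappa}\qquad\text{for all }0<p<1.$$

We argue by induction on the set of blocks. For $S\subset\Omega$, let $A_Sv=\sum_{x\in S}K_x^*v_x$ and $X_S=\operatorname{rg}A_S$. The set $Z_S=A_S\mathcal B$ is a convex body in $X_S$. Let $\mu_S$ be the growth constant of the problem which contains only the blocks in $S$. It is semialgebraic, hence measurable.

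Four lemmas are needed. The first passes from data outside $Z_S$ to a problem with fewer blocks. The second passes from data inside $Z_S$ to data outside. The other two control the change of variables.

LEMMA 3.2. *Let $f\in X_S\setminus Z_S$, let $u$ be the primal solution, and put $S'=\{x\in S:K_xu=0\}$. Then $S'\ne S$, $u\in X_S\cap X_{S'}^\perp$ and*
$$f=u+\sum_{x\in S\setminus S'}K_x^*\frac{K_xu}{|K_xu|}+g\qquad\text{with }g\in Z_{S'}. \tag{3.1}$$
*If $\lambda(u)$ is the minimum of $1$ and the numbers $|K_xu|$, $x\in S\setminus S'$, then $\mu_S(f)\ge c\,\lambda(u)\,\mu_{S'}(g)$.*

*Proof.* Since $0\ne u\in X_S$, we have $S'\ne S$. By the optimality conditions, the dual solutions are the admissible fields with $v_x^*=K_xu/|K_xu|$ on $S\setminus S'$ and $A_{S'}v^*=g$. This gives (3.1). For admissible $v$, (2.5) implies
$$E_f(v)\ge\tfrac12\|A_S(v-v^*)\|^2+\frac{\lambda(u)}2\sum_{x\in S\setminus S'}|v_x-v_x^*|^2 .$$
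Consequently, both the last sum and $\|A_{S'}v-g\|^2$ are at most $CE_f(v)/\lambda(u)$. Apply the definition of $\mu_{S'}(g)$ to the components in $S'$. ∎

The next proof refines Robinson's device of mixing with a Slater point [12]. Choosing that point close to the given one produces the factor $s$ in place of $s^2$.

LEMMA 3.3. *Let $f\in X_S$ with $\operatorname{dist}(f,Z_S)\le1$, and let $b$ be its projection onto $Z_S$. Then*
$$\mu_S\big((1-s)b\big)\ge c\,s\,\mu_S(f)\qquad\text{for }0<s\le1.$$

*Proof.* We may assume $\mu_S(f)>0$. Put $g=(1-s)b$. Let $v$ be admissible and $r=\|A_Sv-g\|$, so that $E_g(v)=r^2/2$. By (2.5) and boundedness, $E_f(v)\le C(r+s)$. Hence there is an admissible $v^*$ with
$$A_Sv^*=b,\qquad \|v-v^*\|^2\le C(r+s)/\mu_S(f).$$
Choose $h$ with $A_S(v+h)=g$ and $\|h\|\le C_1r$. Define
$$\hat v=(1-\theta)(v+h)+\theta(1-s)v^*,\qquad\theta=\frac{C_1r}{C_1r+s}.$$
Then $A_S\hat v=g$ and $|\hat v_x|\le(1-\theta)(1+C_1r)+\theta(1-s)=1$. Thus $\hat v$ solves the dual problem for $g$. Finally,
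$$\|\hat v-v\|\le Cr+\theta\|v^*-v\|\le\frac{Cr}{\sqrt{(r+s)\mu_S(f)}}\le\frac{Cr}{\sqrt{s\,\mu_S(f)}}.\qquad∎$$

LEMMA 3.4. *Let $P(\vartheta_1,\dots,\vartheta_l)\not\equiv0$ be linear in each of the vectors $(\cos\vartheta_j,\sin\vartheta_j)$. Then*
$$\int_{[0,2\pi]^l}|P|^{-p}\,d\vartheta\le C_P(1-p)^{-l}\qquad\text{for }0\le p<1.$$

*Proof.* The case $l=0$ is clear. Write $P=P_1\cos\vartheta_l+P_2\sin\vartheta_l$, where, say, $P_1\not\equiv0$. The integral over $\vartheta_l$ equals
$$(P_1^2+P_2^2)^{-p/2}\int_0^{2\pi}|\cos\vartheta|^{-p}\,d\vartheta\le\frac C{1-p}|P_1|^{-p}.$$
The claim follows by induction. ∎

The Jacobian of (3.1) blows up where some $K_xu$ is small, which is also where Lemma 3.2 deteriorates. We show that the product remains integrable. The computation is related to the determinant formula for mixed volumes of zonoids [14]. For the area and coarea formulas, see [9].

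LEMMA 3.5. *Let $U$ be a Euclidean space, $0\ne y\in U$, and let $B_1,\dots,B_l:U\to\mathbf R^2$ be non-zero linear maps. Let $U^\circ$ be the set where $\langle y,u\rangle$ and all $B_ju$ are non-zero. Then, with $C$ independent of $p\in[0,1)$,*
$$\int_{U^\circ}|\langle y,u\rangle|^{-p}\det\Big(I+\sum_{j=1}^l\nabla^2|B_ju|\Big)e^{-\|u\|}\,du\le\frac C{(1-p)^{l+1}}.$$

*Proof.* Let $\vartheta_j(u)$ be the angle of $B_ju$ and put $c_j=B_j^*(-\sin\vartheta_j,\cos\vartheta_j)$. Then
$$\langle c_j,u\rangle=0,\qquad\nabla\vartheta_j=\frac{c_j}{|B_ju|},\qquad\nabla^2|B_ju|=\frac{c_j\otimes c_j}{|B_ju|}.$$
By the Cauchy-Binet formula, the determinant equals
$$\sum_{J\subset\{1,\dots,l\}}\frac{\|c_J\|^2}{\prod_{j\in J}|B_ju|},\qquad c_J=\bigwedge_{j\in J}c_j .$$

Fix $J$, and regard $c_J$ as a function of the independent angles $\vartheta=(\vartheta_j)_{j\in J}$. Suppose first that $c_J\wedge y\equiv0$. Wherever $c_J\ne0$, the vector $y$ lies in the span of the $c_j$, which forces $\langle y,u\rangle=0$. So this summand vanishes on $U^\circ$.

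Otherwise, apply the coarea formula to $u\mapsto\vartheta(u)$. Its Jacobian is $\|c_J\|/\prod_{j\in J}|B_ju|$. Its fiber over $\vartheta$ is contained in the subspace $U_\vartheta=\{c_j:j\in J\}^\perp$, which has codimension $|J|$ for almost every $\vartheta$. The projection of $y$ onto $U_\vartheta$ has length $\|c_J\wedge y\|/\|c_J\|$. The contribution of $J$ is therefore at most
$$\int\|c_J\|\int_{U_\vartheta}|\langle y,u\rangle|^{-p}e^{-\|u\|}\,du\,d\vartheta\le\frac C{1-p}\int\|c_J\wedge y\|^{-p}\,d\vartheta .$$
Now apply Lemma 3.4 to a coordinate of $c_J\wedge y$ which does not vanish identically. ∎

*Proof of Theorem 3.1.* We prove the estimate for $\mu_S$ on $X_S$ by induction on $|S|$. If $X_S=\{0\}$, then $\mu_S=1$, and Lebesgue measure is understood as the unit point mass.

Consider first $X_S\setminus Z_S$, and partition it according to the set $S'$ of Lemma 3.2. Fix a non-empty part and put $U=X_S\cap X_{S'}^\perp$. Formula (3.1) parametrizes this part by $(u,g)$. With respect to $X_S=U\oplus X_{S'}$, the derivative is block triangular. Its determinant is
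$$D(u)=\det\nolimits_U\Big(I+\sum_{x\in S\setminus S'}\nabla^2|K_xu|\Big),$$
which does not depend on $g$. Testing (3.1) with $u$ shows $\|f\|\ge\|u\|$. Hence, by Lemma 3.2, the integral over this part is at most
$$C\int_U\lambda(u)^{-p}D(u)e^{-\|u\|}\,du\ \int_{Z_{S'}}\mu_{S'}(g)^{-p}\,dg. \tag{3.2}$$
The second factor is covered by the induction hypothesis, because $Z_{S'}$ is bounded.

For the first factor, Lagrange's identity gives
$$\nabla^2|y|\,[h,h]=|y|^{-3}\sum_{i<j}(y_ih_j-y_jh_i)^2 .$$
Almost everywhere on $U$, the Hessian of $|K_xu|$ is thus dominated by the sum of the Hessians of $|Bu|$. Here $B$ runs through the pairs of rows of $K_x$ which do not vanish identically on $U$. So $D(u)$ is bounded by a determinant as in Lemma 3.5. Moreover,
$$\lambda(u)^{-p}\le1+\sum_{x\in S\setminus S'}|\langle y_x,u\rangle|^{-p},$$
where $y_x$ is a non-zero row of $K_x|_U$. Lemma 3.5 now bounds (3.2) by a constant times a power of $1/(1-p)$.

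It remains to integrate over $Z_S$. Let $\Pi$ be the projection onto $Z_S$, and let $\Sigma_t=\{f\in X_S:\operatorname{dist}(f,Z_S)=t\}$ for $0<t<1$. The map $(s,f)\mapsto(1-s)\Pi f$ sends $[0,1]\times\Sigma_t$ onto $Z_S$, with a Lipschitz constant independent of $t$. The area formula and Lemma 3.3 give
$$\int_{Z_S}\mu_S^{-p}\le\frac C{1-p}\int_{\Sigma_t}\mu_S^{-p}\,d\mathcal H^{\dim X_S-1}.$$
Integrate over $t$. The right-hand side becomes an integral over a bounded subset of $X_S\setminus Z_S$, which we have just estimated. ∎

REMARK 3.6. *Convexity and semialgebraicity alone do not imply Theorem 3.1. Take $X=\mathbf R$ and $K^*v=v_1$, and replace $\mathcal B$ by $\{v_1^4+v_2^4\le1\}$. For $f=1-s$, a boundary point with $v_1=1-2s$ has excess $s^2/2$. Its distance from $V_f$ is of order $s^{1/4}$. Thus $\mu(f)\le Cs^{3/2}$, and the integral diverges for $p\ge2/3$.*

*Proof of Theorem 2.1.* The value $\mu(f)$ depends only on the projection of $f$ onto $\operatorname{rg}K^*$. Any power of $\Lambda$ times the Gaussian density is at most $Ce^{-2\|f\|}$. Hence Theorem 3.1 gives
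$$\mathbf E\big[\Lambda^a\mu^{-p}\big]\le C_a(1-p)^{-\kappa}\qquad(a\ge0,\ 0<p<1). \tag{3.3}$$
In particular, $\mu>0$ almost surely. Proposition 2.5 and $\|\delta^{k+1}\|\le C\rho_k$ then yield linear convergence.

Since $\beta>2^{-N-1}$, we can choose $\beta'<\beta$ and $p<1$ with $\beta'+p=1+2^{-N-1}$. Interpolating in Proposition 2.5 gives
$$\mathcal G_k\le C\Lambda^2k^{-1-\beta'}e^{-c\mu k}\le C\Lambda^2\mu^{-p}k^{-1-\beta'-p}.$$
Together with (3.3), this bounds $\mathbf E\,\mathcal G_k$.

Put $\ell=\log(1/\varepsilon)$. Proposition 2.5 also gives $k_\varepsilon\le C\min\{\Lambda^2/\varepsilon,\ \Lambda\ell/\mu\}$. For $q<1$, use the second bound and (3.3). For $q\ge1$, take $p=1-1/\ell$ and apply (3.3) to
$$k_\varepsilon^q\le C_q(\Lambda^2/\varepsilon)^{q-p}(\Lambda\ell/\mu)^p\le C_q\,\varepsilon^{1-q}\ell\,\Lambda^{2q}\mu^{-p}.$$
The tail estimate is Markov's inequality with $q=1$. ∎

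## 4. Application to total-variation denoising.

Let $\Omega=\{0,\dots,L-1\}^2$, and let $K=\nabla$ be the forward-difference gradient with Neumann boundary conditions, as in [5, Section 4.1].

THEOREM 4.1. *Let $L\ge4$ and $m=2^{L-2}$, and assume* (2.2) *and* (2.4). *Then for all $k\ge1$,*
$$\mathbf P\Big(\min_{1\le j\le k}\mathcal G_j\ge ck^{-m/(m-1)}\Big)\ge\frac ck. \tag{4.1}$$
*Consequently, $\mathbf E\,\mathcal G_k\ge ck^{-2-1/(m-1)}$, and $\mathbf P(k_\varepsilon>k)\ge c/k$ for $1\le k\le c\,\varepsilon^{-(1-1/m)}$. For $q>1$ and $\varepsilon\le1$, we have $\mathbf E\,k_\varepsilon^q\ge c_q\,\varepsilon^{-(q-1)(1-1/m)}$.*

The construction places the classical repeated-squaring constraints, see [18, 16], along a side of the grid. One such chain does not suffice for a prescribed initial guess, since the iteration might reach the solution without entering the slow region. We therefore use two chains and show that one of two nearby images must be slow.

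**4.1. Two chains of saturated pixels.** Put $d=L-2$. We call $(i,0)$, $i\ge1$, the *row pixels* and $(0,j)$, $j\ge1$, the *column pixels*. All other pixels are *free*. Introduce coordinates by
$$v_{i,0}=(1-a_i,\ b_i)\quad(1\le i\le d),\qquad v_{d+1,0}=(b_{d+1},\ -1+a_{d+1}).$$
The *mirror* exchanges the two grid directions and the two components of $v$. A prime denotes the mirrored object, so $a_i',b_i'$ are coordinates on the column pixels. The constraint at a row pixel is
$$a_i^2+b_i^2\le2a_i. \tag{4.2}$$
From $K^*=-\operatorname{div}$, we obtain
$$(K^*v)_{i,0}=a_i-a_{i-1}-b_i\quad(2\le i\le d),\qquad(K^*v)_{d+1,0}=2-a_d-a_{d+1}, \tag{4.3}$$
$$(K^*v)_{0,0}+(K^*v)_{1,0}+(K^*v)_{0,1}=-2+a_1+a_1'-b_1-b_1'. \tag{4.4}$$

Let $m_i=2^{\min(i,d)}$. For $v\in\mathcal B$, define $\omega(v)=\max_{1\le i\le d+1}a_i^{1/m_i}$. By (4.2), $|b_i|\le\sqrt2\,\omega^{m_i/2}$. Thus $b_1=O(\omega)$, and all other row coordinates are $O(\omega^2)$.

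LEMMA 4.2. *For $v,z\in\mathcal B$, we have $\omega(v)\le C\big(\omega(z)+\|K^*(v-z)\|^{1/m}\big)$. The same holds for $\omega'$.*

*Proof.* Call the expression in parentheses $t$; it is bounded. By (4.3), the coordinates of $v$ satisfy $a_d+a_{d+1}\le Ct^m$ and
$$a_{i-1}\le a_i+\sqrt{2a_i}+Ct^{m_{i-1}}\qquad(2\le i\le d).$$
Downward induction gives $a_i\le Ct^{m_i}$. ∎

For $0\le i,j\le d$, let $\gamma_{ij}$ be the unit circulation around a grid cell. It has the entry $+1$ at $v^1_{i,j}$ and $v^2_{i+1,j}$, and the entry $-1$ at $v^1_{i,j+1}$ and $v^2_{i,j}$. The space $\ker K^*$ is spanned by these circulations and by the *idle* coordinates $v^1_{L-1,j}$, $v^2_{i,L-1}$, which belong to no edge.

Let $\mathbf e$ be the unit vector of the coordinate $v^2_{d+1,0}$. For $0<\lambda<1$, put
$$R(\lambda)=2\lambda^m\mathbf e-\sum_{i=1}^d\lambda^{m_i}\gamma_{i0}.$$
Adding $R(\lambda)$ to a field raises each $a_i$ by $\lambda^{m_i}$ and raises $b_1$ by $\lambda^2$. It changes $b_i$, $2\le i\le d$, by at most $\lambda^{m_i/2}$, and leaves $b_{d+1}$ and the column pixels unchanged. Moreover,
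$$\|R(\lambda)\|\le C\lambda^2,\qquad\|K^*R(\lambda)\|\le C\lambda^m. \tag{4.5}$$

Let $s>0$ be a small parameter. Until the final proof, all constants are independent of $s$. Start with the field whose coordinates $a_i,b_i,a_i',b_i'$ and free pixels are all zero. Add a flow of size $s$ along $(0,0)\to(0,1)\to(1,1)$, and then add $R'(4s)$. Call the result $z_A$, and let $z_B$ be its mirror image. The two flows differ by $s\gamma_{00}$, so
$$\|K^*(z_A-z_B)\|\le Cs^m. \tag{4.6}$$

For $|\psi|\le s$, the column coordinates of $z_A+\psi\gamma_{00}$ satisfy $(b_i')^2\le a_i'=(4s)^{m_i}$. Hence
$$|(z_A+\psi\gamma_{00})_x|\le1-2s^m\quad\text{at all column pixels }x. \tag{4.7}$$
In particular, $z_A\in\mathcal B$ and $\omega(z_A)=0$. Its free pixels are $O(s)$. Define
$$\mathcal Z=\{z\in\mathcal B:\|z-z_A\|\le s^m\}.$$

We will use the following observation twice. Let $\bar v\in\mathcal B$ have norm at most $1/2$ at the free pixels. Let $y$ have norm at most $1$ at the row and column pixels, and at most $1+\eta$ at the free pixels. Then
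$$\frac{y+2\eta\bar v}{1+2\eta}\in\mathcal B. \tag{4.8}$$

LEMMA 4.3. *Let $s$ be small, $0<t\le s/8$, and $z\in\mathcal Z$ with $\omega(z)\le t$. Suppose that $v\in\mathcal B$ satisfies $|b_1(v)|\le2t$ and $r=\|K^*(v-z)\|\le2t^{m-1/2}$. Then there is $\hat v\in\mathcal B$ with*
$$\|K^*(\hat v-z)\|\le Ct^m,\qquad\|\hat v-v\|\le Ct^{7/4}.$$

*Proof.* Since $m\ge4$, we have $r^{2/m}\le Ct^{7/4}$. Decompose
$$v-z=\psi\gamma_{00}+h_0+h_1+h_2+O(r)$$
with $h_0,h_1,h_2\in\ker K^*$. Here $h_0$ collects the circulations $\gamma_{i0}$, $i\ge1$, and the idle coordinate of the last row pixel. The field $h_1$ collects the corresponding terms for the column, and $h_2$ is supported on the free pixels.

Up to $O(r)$, the coefficients of $h_0$ are differences of the coordinates $a_i$ and $b_{d+1}$ of $v$ and $z$. The analogous statement holds for $h_1$. Lemma 4.2 therefore gives
$$\|h_0\|\le Ct^{7/4},\qquad\|h_1\|\le C(s^2+r^{2/m}).$$
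Reading off the coordinate $b_1$, we also get $|\psi|\le2t+\sqrt2\,t+Ct^{7/4}\le4t$.

Set $\bar v=z+\psi\gamma_{00}+R(8t)$. Its row coordinates satisfy $(8t)^{m_i}\le a_i\le1/2$ and $b_i^2\le\frac32(8t)^{m_i}$, so (4.2) holds. By (4.7), its norm is at most $1-s^m$ at the column pixels. At the free pixels, its norm is at most $1/2$.

At the column pixels, $|\bar v+h_1-v|\le C_1r$. Put
$$\theta=\min\{1,C_1r/s^m\},\qquad y=\bar v+(1-\theta)h_1+h_2 .$$
By convexity, $y$ is admissible at the column pixels. It agrees with $\bar v$ at the row pixels. Since $\theta\le(C_1r/s^m)^{2/m}$, we have $\theta\|h_1\|\le Cr^{2/m}$. Hence $\|y-v\|\le Ct^{7/4}$.

Now define $\hat v$ by (4.8) with $\eta=Ct^{7/4}$. Then $\|\hat v-v\|\le Ct^{7/4}$ and $K^*(\hat v-z)=K^*R(8t)$. The claim follows from (4.5). ∎

**4.2. Slow trajectories.** Consider data $f=K^*z+\chi\mathbf 1$, where $z\in\mathcal B$, $\chi\in\mathbf R$ and $\mathbf 1$ is the constant image. Then $u^*=\chi\mathbf 1$ and $E_f(v)=\frac12\|K^*(v-z)\|^2$. Call an index $k\ge1$ *$t$-slow* if
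$$|b_1(v^k)|\ge t\qquad\text{and}\qquad W_k\le t^{2m-1}.$$

LEMMA 4.4. *Let $s$ be small, $0<t\le s/8$, and $z\in\mathcal Z$ with $\omega(z)\le t$. If $k$ is $t$-slow, there is a $(t/2)$-slow index $k'\ge k+ct^{2-2m}$ such that $|b_1(v^j)|\ge t/2$ for $k\le j\le k'$.*

*Proof.* If $|b_1(v^j)|>2t$ for all $j\ge k$, then any large $k'$ works, because $W_j\to0$. Otherwise, consider the first index $j\geq k$ with $|b_1(v^j)|\le2t$. By Lemma 2.3 (i), each step after $k$ changes $b_1$ by at most $Ct^{m-1/2}\le t$. So this index is still $t$-slow, and we rename it $k$.

Apply Lemma 4.3 to $v^k$, and then Lemma 2.3 (iii) with $j_1=\lceil t^{7/2-2m}\rceil$. This gives $W_{k+j_1}\le Ct^{2m}$. During these $j_1$ steps, the iterates move by at most
$$C\sqrt{j_1W_k}\le Ct^{5/4}\le t/4 .$$
During the next $j_2=\lceil ct^{2-2m}\rceil$ steps, they move by at most $C\sqrt{j_2}\,t^m\le t/4$, provided that $c$ is small. Take $k'=k+j_1+j_2$. It is $(t/2)$-slow, since $Ct^{2m}\le(t/2)^{2m-1}$ for small $s$. ∎

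LEMMA 4.5. *Let $s$ be small. After mirroring the whole problem if necessary, the run for $f_A=K^*z_A$ has an index $k_0$ with*
$$|b_1(v^{k_0})|>s/8,\qquad W_{k_0}<(s/8)^{2m-1}.$$

*Proof.* Compare the runs for $f_A$ and $f_B=K^*z_B$. By Lemma 2.2, (2.2) and (4.6),
$$\|v_A^k-v_B^k\|\le C\sqrt k\,s^m\qquad(k\ge1).$$
Choose $k_0=2k_1$ with $k_1=\lfloor cs^{2-2m}\rfloor$, where $c$ is so small that $\|v_A^{k_0}-v_B^{k_0}\|\le s/8$.

Consider the run for $f_A$. Lemma 2.3 (ii) gives $W_k\le Cs^{2m-2}$ for $k\ge k_1$. By Lemma 4.2,
$$\omega(v_A^k)+\omega'(v_A^k)\le Cs^{3/4}\qquad(k\ge k_1). \tag{4.9}$$
Thus both the divergence of $v_A^{k_1}-z_A$ and its values at the row and column pixels are $O(s^{3/4})$. By linear algebra, it lies within $Cs^{3/4}$ of some $h\in\ker K^*$ which vanishes at those pixels. Applying (4.8) with $\bar v=z_A$ and $y=z_A+h$ produces a dual solution within $Cs^{3/4}$ of $v_A^{k_1}$. Hence $\rho_{k_1}\le Cs^{3/4}$, and
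$$W_{k_0}\le C\rho_{k_1}^2/k_1\le Cs^{2m-1/2}<(s/8)^{2m-1}.$$
The same estimates hold for $f_B$.

For $z_A$, we have $b_1+b_1'-a_1-a_1'=s$. So (4.4) and (4.9) give
$$b_1(v_A^{k_0})+b_1'(v_A^{k_0})=s+O(s^{3/2}).$$
It follows that $b_1(v_A^{k_0})+b_1'(v_B^{k_0})\ge s/2$, so one of these two numbers is at least $s/4$. If it is the second, mirror the problem, including $M$, $f_0$ and the initialization rule. This preserves (2.2) and (2.4). ∎

*Proof of Theorem 4.1.* Fix $s$ so small that the preceding lemmas apply to the problem and to its mirror image. From now on, constants may depend on $s$.

Each iterate depends continuously on $f$. By Lemma 4.5, the index $k_0$ is therefore $(s/8)$-slow for all $f$ in a neighborhood $\mathcal U$ of $f_A$. By Lemma 4.2, every dual solution for $f_A$ has $b_1=0$. Since saddle points are fixed points of (2.1), the run for $f_A$ has $\mathcal G_j>0$ for $1\le j\le k_0$. After shrinking $\mathcal U$, these gaps are bounded below on $\mathcal U$.

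Choose a spanning tree of the grid which contains the edges from $(i,0)$ to $(i,1)$, $2\le i\le d+1$, and no other edge whose value is stored at a row pixel. This is possible because $(1,0)$ can be attached through $(0,0)$. Consider
$$z=z_A+R(\tau)+\zeta,\qquad f=K^*z+\chi\mathbf 1,$$
where $\zeta$ is supported on the tree. We require $|\zeta|\le\frac14\tau^{2^{i-1}}$ on the edge from $(i,0)$ to $(i,1)$. On the other tree edges we require $|\zeta|\le\eta$, and we take $|\chi|\le\eta$.

For a small fixed $\eta$ and all small $\tau$, (4.2) and (4.7) show that $z\in\mathcal Z$ and $\omega(z)\le2\tau$. Also $f\in\mathcal U$. The map $(\zeta,\chi)\mapsto K^*\zeta+\chi\mathbf 1$ is a linear isomorphism onto $X$, and the Gaussian density is bounded below on bounded sets. These data therefore have probability at least
$$c\,\tau^{2+4+\dots+2^d}=c\,\tau^{2m-2}.$$

Let $t_l=2^{-l}s/8$ with $l$ large, and take $\tau=c_1t_l$ with $c_1$ small. Applying Lemma 4.4 successively with $t_0,\dots,t_{l-1}$ gives
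$$|b_1(v^j)|\ge t_l\qquad\text{for }k_0\le j\le ct_l^{2-2m}.$$
For these $j$, Lemma 4.2 implies $t_l\le C\big(c_1t_l+\|K^*(v^j-z)\|^{1/m}\big)$. If $c_1$ is small enough, it follows that
$$\mathcal G_j\ge E_f(v^j)\ge ct_l^{2m}.$$
Thus, with probability at least $ct_l^{2m-2}$, all gaps up to the index $ct_l^{2-2m}$ are at least $ct_l^{2m}$. Consecutive values of $t_l$ have a fixed ratio, so (4.1) follows for all $k$ after adjusting $c$. The remaining assertions are direct consequences of (4.1). ∎

REMARK 4.6. *On these grids, the range $p<1$ in Theorem 3.1 cannot be enlarged. The data constructed above are bounded, so Proposition 2.5 shows that $\mu\le Ck^{-1}\log k$ with probability at least $c/k$. Hence $\mathbf P(\mu^{-1}\ge t)\ge c/(t\log t)$ for large $t$, and $\mathbf E\,\mu^{-1}=\infty$.*

## 5. Conclusions.

For a fixed problem of the form (1.1) with Gaussian data, the constant-step method PDRQ has an expected gap of order $o(k^{-2})$ and a polylogarithmic expected stopping index. For the ROF model on square grids of side at least four, the first moment is critical: every higher moment of the stopping index grows polynomially in $1/\varepsilon$. The upper and lower exponents for the expected gap both tend to 2 as the grid grows, whichever feasible preconditioner is used.

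Some questions remain. We have not determined the exact exponent of the expected gap on a given grid, nor the correct power of the logarithm in $\mathbf E\,k_\varepsilon$. Our constants are not uniform in the grid, so the behavior of the normalized gap in the limit of large images is open. It would also be useful to know whether Theorem 3.1 extends to sums of nuclear norms.
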